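# A Finite Dimensional Representer Theorem for Total Variation Requires the $\ell_1$ Anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The anisotropies for which total variation regularization has a finite dimensional generalized representer theorem are determined in every dimension $n\ge2$. Such a theorem places a minimizer in an orthomonotone subspace, which contains the measurements and does not depend on the observed values. We show that finite dimensional subspaces of this kind exist for a dense set of measurements if and only if the anisotropy is a linear image of the $\ell_1$ norm. For every other norm, an open set of measurements admits none, whatever basis functions are used. For isotropic total variation in the plane, we exhibit two measurements at relative distance more than $0.46$ from all such subspaces. We also show that $3n+1$ Gaussian measurements lie in no proper orthomonotone subspace, even of infinite dimension.

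**Keywords:** Representer Theorems, Subspace Valued Maps, Total Variation, Wulff Shapes

## 1 Introduction

Representer theorems reduce a learning problem in a function space to a problem on a subspace known before the outputs are observed. The classical versions concern Hilbert norm regularizers (Wahba, 1990; Schölkopf et al., 2001). Argyriou et al. (2009) and Dinuzzo and Schölkopf (2012) showed that the span of the measurements can serve as this subspace only for radial regularizers.

Argyriou and Dinuzzo (2014) reached other regularizers by enlarging that span with a subspace valued map, with respect to which the regularizer is orthomonotone. Diwale and Jones (2018) allowed Hilbert space valued outputs and removed the bound on the dimension of the map. They showed that the $\ell_1$ norm is orthomonotone. They also gave conditions under which orthomonotonicity survives composition with a linear operator, with the derivative as their example. The natural next case is an $\ell_1$ type norm composed with the derivative, that is, the total variation $\int\varphi(Df)$ of Rudin et al. (1992), where $\varphi$ is a norm on $\mathbb R^n$. We determine how far the framework extends to this case.

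One positive result is known from imaging. For $\varphi=\|\cdot\|_1$, denoising preserves functions that are piecewise constant on a rectangular grid. This was proved in the plane by Łasica et al. (2017) and in all dimensions by Kirisits et al. (2019). The isotropic model does not preserve these particular spaces (see Kirisits and Setterqvist, 2019). Łasica et al. (2017, Section 9) suggest that parts of their analysis may carry over to other anisotropies that tile the plane. Finite element operators that diminish isotropic total variation do exist (Bartels et al., 2015), but they are not orthogonal projections. To our knowledge, no earlier result excludes an exact reduction with *arbitrary* basis functions.

A different kind of representer theorem writes a minimizer as a short sum of indicator functions (Boyer et al., 2019; Bredies and Carioni, 2020). The sets there depend on the observed values, so they do not supply a subspace in advance.

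This paper contributes (i) a necessary and sufficient condition on $\varphi$ for a finite dimensional reduction, among all norms and in all dimensions, (ii) an explicit lower bound for isotropic total variation, independent of the number of basis functions, and (iii) an example in which infinite dimensional subspace valued maps give no reduction either.

Section 2 collects facts on total variation and constructs the smallest admissible subspace valued map. Section 3 proves the sufficient condition and then the characterization, Theorem 15. Section 4 gives the examples. The appendix proves two standard lemmas.

## 2 Preliminaries

Fix $n\ge2$. Let $\mathcal H=L^2(\mathbb R^n)$, and let $\mathcal X=L^2\cap L^n$ carry the sum of the two norms. In the plane, $\mathcal X=\mathcal H$. Measurable sets are identified up to null sets, and $P_V$ is the orthogonal projection onto $V$.

### 2.1 Total Variation

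Let $\varphi$ be a norm on $\mathbb R^n$, with *Wulff shape* $W=\{z: z\cdot\xi\le\varphi(\xi)\ \forall\xi\}$. Define
$$\Omega(f)=\sup\Big\{\int f\operatorname{div}z:\ z\in C_c^1(\mathbb R^n;\mathbb R^n),\ z(x)\in W\ \forall x\Big\}.$$
This functional is convex and lower semicontinuous on $\mathcal H$. It is finite exactly when $Df$ is a finite measure, and then equals $\int\varphi(Df)$. For $|E|<\infty$ write $\operatorname{Per}(E)=\Omega(1_E)$. We use the Sobolev inequality and the coarea formula (see Amar and Bellettini, 1994; Maggi, 2012):
$$\|f\|_{n/(n-1)}\le C_S\,\Omega(f),\tag{1}$$
$$\Omega(f)=\int_0^\infty\big(\operatorname{Per}\{f>t\}+\operatorname{Per}\{f<-t\}\big)\,dt.\tag{2}$$
Put $\|g\|_*=\sup\{\langle g,f\rangle:\Omega(f)\le1\}$. By (1), $\|g\|_*\le C_S\|g\|_n$, which makes $\mathcal X$ a natural space of measurements. With $K=\{g\in\mathcal H:\|g\|_*\le1\}$, we have $\partial\Omega(u)=\{g\in K:\langle g,u\rangle=\Omega(u)\}$.

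**Definition 1 (Tight set).** A set $E$ of finite measure is *tight* for $g\in K$ if $\int_Eg=\operatorname{Per}(E)$.

If $g\in\partial\Omega(u)$, then by (2) and Fubini's theorem, $\{u>t\}$ is tight for $g$ and $\{u<-t\}$ is tight for $-g$, for almost every $t>0$.

The denoising map $J_\lambda f$ is the minimizer of $\frac12\|u-f\|_2^2+\lambda\Omega(u)$. It is characterized by $(f-J_\lambda f)/\lambda\in\partial\Omega(J_\lambda f)$. It fixes $0$, commutes with translations, and satisfies $J_\lambda f\to f$ in $\mathcal H$ as $\lambda\to0$.

**Lemma 2 (Contraction).** For $2\le q\le\infty$, $\|J_\lambda f-J_\lambda f'\|_q\le\|f-f'\|_q$.

**Lemma 3 (Density estimate).** There is $c_0=c_0(n,\varphi)>0$ with the following property. Let $F$ be a tight set for $g\in K$, or the complement of one. If $\|g\|_{L^n(B(x,r))}\le c_0$ and $|F\cap B(x,r)|\le c_0r^n$, then $|F\cap B(x,r/2)|=0$.

### 2.2 Orthomonotone Subspaces

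**Definition 4 (Orthomonotone subspace).** A closed subspace $V\subseteq\mathcal H$ is *orthomonotone* if $\Omega(P_Vf)\le\Omega(f)$ for all $f\in\mathcal H$.

The next lemma shows that this property is forced if $V$ is to represent even the least squares problems with measurements in $V$. The equivalence of (a) and (b) is a classical invariance criterion (see Barthélemy, 1996).

**Lemma 5 (Equivalent forms).** For a closed subspace $V$, the following are equivalent.

- (a) $V$ is orthomonotone.
- (b) $J_\lambda V\subseteq V$ for all $\lambda>0$.
- (c) For all $y\in V$ and $\lambda>0$, some minimizer over $\mathcal H$ of $\frac12\|P_Vf-y\|_2^2+\lambda\Omega(f)$ lies in $V$.

*Proof.* Under (a), projection onto $V$ does not increase the functional in (c), which is convex, lower semicontinuous and coercive on $V$. This gives (c). A minimizer $u\in V$ satisfies $(y-u)/\lambda\in\partial\Omega(u)$, so $u=J_\lambda y$. This gives (b).

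Under (b), the Moreau envelope $\Omega_\lambda$ has gradient $(u-J_\lambda u)/\lambda\in V$ at each $u\in V$. By convexity, $\Omega_\lambda(u+h)\ge\Omega_\lambda(u)$ for $h\perp V$. Letting $\lambda\to0$ gives (a). ∎

### 2.3 Subspace Valued Maps

By Lemma 5(b), intersections of orthomonotone subspaces are orthomonotone.

**Definition 6 (Minimal map).** For $A\subseteq\mathcal H$, let $S_\Omega(A)$ be the smallest orthomonotone subspace containing $A$. A *finite representer space* is a finite dimensional orthomonotone subspace contained in $\mathcal X$.

The map $S_\Omega$ is inclusive, closed and super additive in the terminology of Diwale and Jones (2018). Suppose $S$ is any inclusive map, taking closed subspaces to closed subspaces, with respect to which $\Omega$ is orthomonotone. Then $S(A)\supseteq S_\Omega(A)$, so lower bounds for $S_\Omega$ apply to all such maps.

If $A\subseteq\mathcal X$ and $\dim S_\Omega(A)<\infty$, then $S_\Omega(A)$ is a finite representer space. Indeed, $S_\Omega(A)\cap\mathcal X$ is orthomonotone by Lemmas 2 and 5.

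**Lemma 7 (Subgradients).** If $V$ is finite dimensional and orthomonotone, then $\Omega$ is a norm on $V$ with dual unit ball $K\cap V$. In particular, $\partial\Omega(u)\cap V\ne\emptyset$ for every $u\in V$.

*Proof.* The subspace $P_V(C_c^\infty)$ is dense in $V$, hence equal to it. So $\Omega$ is finite on $V$, and it is a norm by (1). For $g\in V$ we have $\langle g,f\rangle=\langle g,P_Vf\rangle$, so the supremum defining $\|g\|_*$ may be taken over $V$. ∎

For such a space, let $\mu=\sum_i|Dv_i|$ for a basis $(v_i)$. We can then write
$$Dv=T(x)v\;\mu\qquad(v\in V),\tag{3}$$
with linear maps $T(x):V\to\mathbb R^n$.

**Remark 8 (Two-sided orthomonotonicity).** Diwale and Jones (2018) also require $\Omega(f-P_Vf)\le\Omega(f)$, although their sufficiency proof does not use this. For total variation, that requirement excludes every finite dimensional $V\neq\{0\}$, for every $\varphi$. To see this, take a ball $B$ with $P_V1_B\ne0$ and perturb its radius so that $\mu(\partial B)=0$. Then
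$$\Omega(1_B-P_V1_B)=\Omega(1_B)+\Omega(P_V1_B)>\Omega(1_B).$$
We therefore use the weaker Definition 4, which strengthens the negative results.

## 3 Representer Theorem for Total Variation

Let $L:\mathcal H\to\mathcal Z$ be a continuous linear operator into a Hilbert space, and let $C$ be any loss. Consider
$$\min_{f\in\mathcal H}\ C(Lf)+\lambda\Omega(f).\tag{4}$$
For $V=S_\Omega((\ker L)^\perp)$ we have $LP_V=L$, so $P_V$ takes minimizers to minimizers. This is the generalized representer theorem for (4). When $Lf=(\langle w_i,f\rangle)_{i\le m}$, the subspace is $S_\Omega(\{w_1,\dots,w_m\})$, and we ask when it is finite dimensional.

The sufficient condition is a whole space version of the result of Łasica et al. (2017) and Kirisits et al. (2019).

**Theorem 9 (Sufficient condition).** Let $\varphi(\xi)=\|B\xi\|_1$ with $B$ invertible. Then there is an increasing sequence of finite representer spaces whose union is dense in $\mathcal X$.

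*Proof.* A linear change of variables reduces to $B=I$. Let $c_j$ be the mean of $f$ on the cube $h(j+[0,1)^n)$, for $j\in\mathbb Z^n$. For each coordinate direction $e_i$,
$$\sum_jh^{n-1}|c_{j+e_i}-c_j|\le h^{-1}\|f(\cdot+he_i)-f\|_1\le|D_if|(\mathbb R^n).$$
Summing over $i$ shows that averaging on cubes does not increase $\Omega$. Setting $c_j=0$ outside a box does not increase it either, since $c_j\to0$ at both ends of every row. So we may take the functions supported in $[-2^k,2^k]^n$ and constant on dyadic cubes of side $2^{-k}$. ∎

Necessity is proved in two stages. We first show that $\varphi$ must be *polyhedral*, that is, a maximum of finitely many linear forms. This rests on a property of every finite representer space.

**Proposition 10 (Gradients in a finite representer space).** Let $V$ be a finite representer space. Then $V\subseteq L^\infty$, and for $\mu$-almost every $x$ the restriction of $\varphi$ to $T(x)V$ is polyhedral.

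*Proof.* Write $P=P_V$. For an orthonormal basis $(v_i)$, put $\Phi(x)=\sum_iv_i(x)v_i\in V$. Then $v(x)=\langle v,\Phi(x)\rangle$ for $v\in V$, and $\sigma=\|\Phi(x)\|_2^n\,dx$ is a finite measure.

*Step 1: maxima are attained on plateaus.* If $E$ is non-null and tight for some $g\in K\cap V$, then (1) and Hölder's inequality give
$$|E|^{1-1/n}\le C_S\int_Eg\le C_S\|g\|_{L^n(E)}|E|^{1-1/n}.$$
Since $K\cap V$ is bounded, $\sigma(E)\ge c$ for a constant $c=c(V)>0$.

For $u\in V$, let $\bar u=\operatorname{ess\,sup}u\in[0,\infty]$ and $Q(u)=\{u\ge\bar u\}$. Suppose $\bar u>0$. By Lemma 7, $\sigma\{u>t\}\ge c$ for almost every $t\in(0,\bar u)$. Letting $t\uparrow\bar u$ gives $\sigma(Q(u))\ge c$. Hence $\bar u<\infty$ and $0<|Q(u)|<\infty$. In particular, $V\subseteq L^\infty$.

*Step 2: there are finitely many such plateaus.* Only finitely many points $y_1,\dots,y_p\in V$ satisfy $\sigma\{\Phi=y_j\}\ge c$. Hyperplanes in $V$ are null, so by Fubini's theorem the set
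$$\{(x,x'):\ \Phi(x)\ne\Phi(x'),\ u(x)=u(x')\}$$
is null for almost every $u\in V$. For such $u$ with $\bar u>0$, the map $\Phi$ is almost everywhere constant on $Q(u)$, with value some $y_j$. Therefore
$$\bar u=\max\{0,\langle u,y_1\rangle,\dots,\langle u,y_p\rangle\}$$
for almost every $u$, and by continuity for all $u$.

It follows that $\Phi$ takes values in the polytope $\operatorname{conv}\{0,y_1,\dots,y_p\}$ almost everywhere, and that each $Q(u)$ is the preimage of a face. Thus
$$Y=\{P1_{Q(u)}:u\in V,\ \bar u>0\}$$
is a finite set.

*Step 3: plateaus account for all extreme directions.* For $u\in V$ and $t>0$, put $u_t=P((u-t)_+)$. By (2) and orthomonotonicity,
$$\Omega(u)=\Omega((u-t)_+)+\Omega(\min(u,t))\ge\Omega(u_t)+\Omega(u-u_t).$$
The integrands satisfy the reverse inequality pointwise. Hence
$$\varphi(T(x)u)=\varphi(T(x)u_t)+\varphi(T(x)(u-u_t))\tag{5}$$
for $\mu$-almost every $x$. Since $u_t$ is continuous in $(u,t)$, one null set serves for all $(u,t)$. Fix $x$ outside it.

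Let $e$ be an extreme point of the unit ball of $\varphi$ in $T(x)V$, and put $U=\{u\in V:T(x)u\in\mathbb Re\}$. By (5) and extremality, $u\in U$ implies $u_t\in U$. If also $\bar u>0$, then $(u-t)_+/(\bar u-t)\to1_{Q(u)}$ in $\mathcal H$ as $t\uparrow\bar u$. Consequently
$$P1_{Q(u)}\in U\cap Y,\qquad\langle u,P1_{Q(u)}\rangle=\bar u\,|Q(u)|>0.$$
Applying this to $u$ or $-u$ shows that no nonzero element of $U$ is orthogonal to $U\cap Y$. So $U\cap Y$ spans $U$, and $e$ is a multiple of $T(x)y$ for some $y\in Y$. There are therefore finitely many extreme points. ∎

**Proposition 11 (The anisotropy is polyhedral).** Let $f_1,\dots,f_n\in C_c^\infty$ satisfy $f_i(x)=x_i$ on the unit ball. If finite representer spaces $V_k$ satisfy $P_{V_k}f_i\to f_i$ in $\mathcal H$ for each $i$, then $\varphi$ is polyhedral.

*Proof.* For $a\in\mathbb R^n$, put $f_a=\sum_ia_if_i$ and $u_{k,a}=P_{V_k}f_a$. Take a nonzero smooth $\chi$, supported in the unit ball, with $0\le\chi\le1$. We have $\Omega(u_{k,a})\le\Omega(f_a)$, and $\int(1-\chi)\varphi(Du)$ is lower semicontinuous in $u$. Hence
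$$\limsup_k\int\chi\,\varphi(Du_{k,a})\le\varphi(a)\int\chi.$$

By (3), $Du_{k,a}=M_k(x)a\,\mu_k$ for matrices $M_k(x)$. By Proposition 10, $\varphi$ is polyhedral on the range of $M_k(x)$ for $\mu_k$-almost every $x$. Let $\vartheta_k$ be the image of $\chi|M_k|\mu_k/\int\chi$ under $x\mapsto M_k(x)/|M_k(x)|$. These measures on the unit sphere of matrices have bounded mass. Since $Du_{k,a}\to Df_a$ as distributions, a weak subsequential limit $\vartheta$ satisfies
$$\int M\,d\vartheta=I,\qquad\int\varphi(Ma)\,d\vartheta\le\varphi(a)\quad\text{for all }a.\tag{6}$$

Let $e$ be an extreme point of the unit ball of $\varphi$. By (6), $\varphi(Me)\,d\vartheta$ is a probability measure under which $Me/\varphi(Me)$ has mean $e$. Extremality forces $Me\in\mathbb Re$ almost everywhere, and hence on all of $\operatorname{supp}\vartheta$.

The extreme points span $\mathbb R^n$, so $\mathbb R^n$ is the direct sum of the joint eigenspaces $Z_j$ of the matrices in $\operatorname{supp}\vartheta$. Let $p_j$ be the associated projections. Each extreme point lies in one $Z_j$, so the convex function $\sum_j\varphi\circ p_j$ is at most $1$ on the unit ball. With the triangle inequality, this gives
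$$\varphi=\sum_j\varphi\circ p_j.\tag{7}$$

Fix $j$. By (6), some $M\in\operatorname{supp}\vartheta$ has a nonzero eigenvalue on $Z_j$, so $p_jM$ maps onto $Z_j$. This is an open condition on $M$, and therefore has positive $\vartheta_k$-measure for some $k$. Hence there is a subspace $R$ on which $\varphi$ is polyhedral and for which $p_jR=Z_j$.

The space $R$ is covered by finitely many polyhedral cones on which $\varphi$ is linear. Each convex summand in (7) must also be linear on these cones. So $\varphi\circ p_j$ is polyhedral on $R$, and composing with a linear right inverse $Z_j\to R$ shows that $\varphi$ is polyhedral on $Z_j$. Now apply (7). ∎

The second stage must distinguish the parallelepiped from all other polytopes. Call a sequence $(V_k)$ of finite representer spaces *exhaustive* if $\operatorname{dist}_{\mathcal X}(f,V_k)\to0$ for every $f\in\mathcal X$. The spaces need not be nested. We show that they eventually contain exact indicator functions of sets close to $W$.

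**Lemma 12 (Uniform approximation).** If $(V_k)$ is exhaustive, then every compactly supported Lipschitz function $f$ is the limit, both in $\mathcal X$ and in $L^\infty$, of some $v_k\in V_k$.

*Proof.* Fix $\lambda>0$ and choose $w_k\in V_k$ with $w_k\to f$ in $\mathcal X$. By Lemmas 2 and 5, $u_k=J_\lambda w_k\in V_k$ converges to $u=J_\lambda f$ in $\mathcal X$. Thus the subgradients $g_k=(w_k-u_k)/\lambda$ converge in $L^n$. By Lemma 2 and translation invariance, $\operatorname{Lip}(u)\le\operatorname{Lip}(f)$.

Given $\varepsilon>0$, choose $r$ so that on every ball of radius $r$, the oscillation of $u$ is at most $\varepsilon$ and every $g_k$ has $L^n$ norm at most $c_0$. For any $x$, pick $t\in(u(x)+2\varepsilon,u(x)+3\varepsilon)$ such that $F=\{u_k>t\}$ is tight for $g_k$ or has complement tight for $-g_k$. Then
$$|F\cap B(x,r)|\le\varepsilon^{-2}\|u_k-u\|_2^2.$$
For $k$ large, independently of $x$, Lemma 3 gives $u_k\le u+4\varepsilon$ on $B(x,r/2)$. The lower bound is symmetric. So $u_k\to u$ in $L^\infty$.

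Finally, as $\lambda\to0$, $J_\lambda f\to f$ in $L^2$ with bounded Lipschitz constants. The convergence therefore holds in $L^\infty$ and $L^n$ too. A diagonal choice completes the proof. ∎

The next proof adapts Fleming's (1957) coarea argument for extreme points to the unit ball of a subspace.

**Proposition 13 (Indicator functions).** Let $(V_k)$ be exhaustive. For large $k$, there are $g_k\in K$ and sets $E_k$, tight for $g_k$, such that:

1. $1_{E_k}\in V_k$;
2. $(1-\varepsilon_k)W\subseteq E_k\subseteq(1+\varepsilon_k)W$ with $\varepsilon_k\to0$, and $\operatorname{Per}(E_k)\to\operatorname{Per}(W)$;
3. $g_k$ converges in $L^\infty$ to a continuous function equal to $n-1$ on $\partial W$.

*Proof.* *Step 1: a function with only one tight set.* Let $\rho$ be the gauge of $W$. Choose $\zeta\in C_c^\infty((\frac12,2))$ with $0\le\zeta\le1$ and $\zeta(s)=1$ exactly at $s=1$. Put
$$g=\operatorname{div}\Big(\zeta(\rho)\frac x\rho\Big)=\zeta'(\rho)+(n-1)\frac{\zeta(\rho)}\rho.$$
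This function is Lipschitz, has compact support, and equals $n-1$ on $\partial W$. Since $x/\rho\in W$, the divergence theorem gives
$$\Big|\int_Eg\Big|\le\int\zeta(\rho)\,\varphi(D1_E)\le\operatorname{Per}(E),$$
and $\int_Wg=\operatorname{Per}(W)$. Equality throughout forces $D1_E$ to be concentrated on $\partial W$. So $\|g\|_*=1$, the only non-null tight set for $g$ is $W$, and $-g$ has none.

By Lemma 12, choose $g_k\in V_k$ converging to $g$ in $\mathcal X$ and $L^\infty$. Since $\|g_k-g\|_*\to0$, we may normalize so that $\|g_k\|_*=1$.

*Step 2: all tight sets approach $W$.* Along any subsequence, let $G_k$ be non-null and tight for $sg_k$, with $s\in\{\pm1\}$. Then
$$(1+o(1))\operatorname{Per}(G_k)=s\int_{G_k}g\le\min\{\|g\|_1,\ \|g\|_\infty|G_k|\}.$$
By (1), $|G_k|\le(C_S\operatorname{Per}(G_k))^{n/(n-1)}$. So the perimeters are bounded above and away from zero, and the volumes are bounded. A further subsequence converges locally in measure to a set $G$ of finite measure, with
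$$\operatorname{Per}(G)\le\lim_k\operatorname{Per}(G_k)=s\int_Gg.$$
The limit is positive. By Step 1, $G=W$, $s=1$ and $\operatorname{Per}(G_k)\to\operatorname{Per}(W)$.

Take $\eta\in C_c^\infty$ with $0\le\eta\le1$ and $\eta=1$ near $W$. Then
$$\Omega((1-\eta)1_{G_k})\le\int(1-\eta)\,\varphi(D1_{G_k})+\int_{G_k}\varphi(\nabla\eta).$$
The first term tends to zero by convergence of the perimeters and lower semicontinuity of $\int\eta\,\varphi(D1_{G_k})$. The second tends to zero by local convergence. By (1), $|G_k\triangle W|\to0$.

The $g_k$ are uniformly bounded, so Lemma 3 applies on all balls of any fixed small radius. It gives $(1-\varepsilon)W\subseteq G_k\subseteq(1+\varepsilon)W$ eventually, for each $\varepsilon>0$. As the sets $G_k$ were arbitrary, for large $k$ the function $-g_k$ has no non-null tight set, and those of $g_k$ satisfy item 2 uniformly.

*Step 3: an extreme point is an indicator.* By Lemma 7, the unit ball of $(V_k,\Omega)$ has an extreme point $u_k$ with $\langle g_k,u_k\rangle=1$. Step 2 implies $u_k\ge0$. We have
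$$u_k=\int_0^\infty P_{V_k}1_{\{u_k>t\}}\,dt,\qquad\int_0^\infty\operatorname{Per}\{u_k>t\}\,dt=1.$$
Since $\Omega(P_{V_k}1_E)\le\operatorname{Per}(E)$, extremality gives
$$P_{V_k}1_E=\operatorname{Per}(E)\,u_k\tag{8}$$
for $E=\{u_k>t\}$ and almost every $t>0$.

Suppose $u_k$ is not a multiple of an indicator. Then two non-null tight level sets $E\subset E'$ satisfy (8) and $|E'\setminus E|>0$. For large $k$, both lie between $\frac12W$ and $2W$.

Fix $h_1,h_2\in C_c^\infty$, independently of $k$, with $h_1=1$ on $2W$, $\operatorname{supp}h_2\subseteq\frac12W$ and $\int h_2=1$. Let $h_{i,k}\in V_k$ converge to $h_i$ in $L^\infty$, and put
$$v=h_{1,k}-\frac{\int_Eh_{1,k}}{\int_Eh_{2,k}}\,h_{2,k}\in V_k.$$
Then $\int_Ev=0$, so (8) gives $\langle v,u_k\rangle=0$ and $\int_{E'}v=0$. But the quotient is bounded, so $v\ge\frac12$ on $2W\setminus\frac12W$ for large $k$. This set contains $E'\setminus E$, a contradiction. Thus $u_k$ is a multiple of $1_{E_k}$ for a tight set $E_k$. ∎

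To identify these sets we use the following published stability theorem.

**Theorem 14 (Figalli and Zhang, 2022, Theorem 1.4).** Let $W=\{x:\nu_i\cdot x\le1,\ i\le N\}$ be a polytope, written without redundant inequalities. There are $\delta_0,\gamma>0$ such that, for every set $E$ of finite perimeter with $|E|=|W|$ and $|E\triangle W|\le\delta_0$, some polytope $\Pi=\{x:\nu_i\cdot x\le b_i,\ i\le N\}$ satisfies $|\Pi|=|W|$ and
$$\operatorname{Per}(E)-\operatorname{Per}(\Pi)\ge\gamma|E\triangle\Pi|.$$

**Theorem 15 (Necessary and sufficient conditions).** For $n\ge2$ and any norm $\varphi$ on $\mathbb R^n$, the following are equivalent.

- (i) $\varphi(\xi)=\|B\xi\|_1$ for an invertible matrix $B$, that is, $W$ is a parallelepiped.
- (ii) There is a dictionary $\mathcal D\subseteq\mathcal X$ with dense span such that $\dim S_\Omega(A)<\infty$ for every finite $A\subseteq\mathcal D$.
- (iii) For every $m$, the tuples $(w_1,\dots,w_m)$ with $\dim S_\Omega(\{w_1,\dots,w_m\})<\infty$ are dense in $\mathcal X^m$.

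*Proof.* Theorem 9 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Assume (iii). Since $\mathcal X$ is separable, there is an exhaustive sequence $(V_k)$. By Proposition 11, $W$ is a polytope. Write it as in Theorem 14, and note that $\varphi(\nu_i)=1$.

*Step 1: the spaces contain indicators of polytopes.* Take $E_k$ and $g_k$ from Proposition 13. Apply Theorem 14 after a dilation by a factor tending to $1$. We obtain polytopes $\Pi_k=\{x:\nu_i\cdot x\le b_{i,k},\ i\le N\}$ with $|\Pi_k|=|E_k|$ and
$$\tfrac\gamma2|E_k\triangle\Pi_k|\le\operatorname{Per}(E_k)-\operatorname{Per}(\Pi_k).$$
Dilates of $W$ minimize $\operatorname{Per}$ at fixed volume, by the Wulff inequality, so the right side tends to zero. Thus $\Pi_k\to W$ in measure and, by convexity, in Hausdorff distance. In particular, $E_k\triangle\Pi_k$ lies in a shell shrinking to $\partial W$.

Tightness of $E_k$, the inclusion $g_k\in K$ and equality of volumes now give
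$$\tfrac\gamma2|E_k\triangle\Pi_k|\le\int(1_{E_k}-1_{\Pi_k})\big(g_k-(n-1)\big)\le o(1)\,|E_k\triangle\Pi_k|.$$
Hence $E_k=\Pi_k$ and $1_{\Pi_k}\in V_k$ for large $k$. Taking $b_{i,k}=\max_{\Pi_k}\nu_i\cdot x$, we have $b_{i,k}\to1$. A fixed translate of an exhaustive sequence is exhaustive, so the same conclusion holds for every fixed translate of $W$.

*Step 2: crossing facets.* Relabel so that $\nu_1,\dots,\nu_n$ are linearly independent. Choose $q_i$ in the relative interior of the $i$th facet of $W$. For large $k$, the space $V_k$ contains indicators of polytopes $\Pi_k^i$ approaching $W-q_i$, for $i\le n$. In a fixed small ball $B_0$ about the origin, $\Pi_k^i$ coincides with a half-space $\{\nu_i\cdot x\le\beta_{i,k}\}$, where $\beta_{i,k}\to0$. Fix $k$ so large that the $n$ bounding hyperplanes meet at a point $x_0$ inside $B_0$.

For signs $\epsilon\in\{\pm1\}^n$, put
$$u=\sum_{i\le n}\epsilon_i1_{\Pi_k^i}\in V_k,\qquad s_i=-\epsilon_i\nu_i\cdot(x-x_0),\qquad\nu=\sum_{i\le n}\epsilon_i\nu_i.$$
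On $B_0$, the function $u$ is a constant plus the number of positive $s_i$. For small $\delta$, consider the simplex $\Delta=\{s_i>0\ \forall i,\ \sum_is_i<\delta\}$. The outward area vectors of its facets sum to zero. They are therefore $\alpha\epsilon_1\nu_1,\dots,\alpha\epsilon_n\nu_n$ and $-\alpha\nu$, where $\alpha$ is a positive constant times $\delta^{n-1}$.

Subtracting $1_\Delta$ from $u$ removes the unit jumps on the first $n$ facets and creates one on the last. By Lemma 7 and Proposition 10, $u$ has a bounded subgradient $h$. Hence
$$\alpha(\varphi(\nu)-n)=\Omega(u-1_\Delta)-\Omega(u)\ge-\|h\|_\infty|\Delta|.$$
Since $|\Delta|=O(\delta^n)$, letting $\delta\to0$ gives $\varphi(\sum_i\epsilon_i\nu_i)\ge n$ for all signs.

Finally, let $|a_i|\le1$ and choose signs with $\epsilon_ia_i=|a_i|$. Then
$$n\le\varphi\Big(\sum_i\epsilon_i\nu_i\Big)\le\varphi\Big(\sum_ia_i\nu_i\Big)+\sum_i(1-|a_i|).$$
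With the triangle inequality and homogeneity, this gives $\varphi(\sum_ia_i\nu_i)=\sum_i|a_i|$ for all $a$, which is (i). ∎

**Remark 16 (Relation to earlier results).** The implication (i)⇒(ii) is essentially known, and the converse is the contribution here. It assumes no mesh, locality, nesting or smoothness of the basis functions, and no bound on their number. When (i) fails, there is a nonempty open set in some $\mathcal X^m$ on which every admissible subspace valued map is infinite dimensional. For non-polyhedral norms, Proposition 11 gives this with $m=n$ and with distances measured in $L^2$.

## 4 Application Examples

### 4.1 Hexagonal, Triangular and $\ell_q$ Anisotropies

Among the $\ell_q$ norms, condition (i) holds only for $q=1$, and for $q=\infty$ when $n=2$. It also fails for a hexagonal Wulff shape, although the regular hexagon tiles the plane.

A triangular Wulff shape corresponds to a non-symmetric $\varphi$. Replacing $f$ by $-f$ shows that a subspace orthomonotone for $\varphi$ is also orthomonotone for the norm $\varphi(\xi)+\varphi(-\xi)$. The Wulff shape of this norm is the hexagon $W-W$, so (ii) and (iii) fail again. Of the three regular tilings considered by Łasica et al. (2017), only the rectangular one supports an exact linear reduction for dense data.

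### 4.2 Isotropic Total Variation in the Plane

Let $r=|x|$. For $R>2$, choose a smooth $\chi(r)\in[0,1]$, equal to $1$ on $[1,R]$ and to $0$ outside $[\frac12,2R]$, with $|\chi'|\le C/r$ for an absolute constant $C$. Define the pair of measurements
$$F=(f_1,f_2)=\chi(r)\,\frac{x}{r^2}.$$

**Theorem 17 (Explicit lower bound).** Let $n=2$ and let $\varphi$ be Euclidean. Every finite dimensional orthomonotone subspace $V$ satisfies
$$\|F-P_VF\|_2^2\ge\Big(1-\frac\pi4-\frac{C'}{\sqrt{\log R}}\Big)\|F\|_2^2,$$
where $P_V$ acts componentwise and $C'$ is absolute. For large $R$, the relative distance from $F$ to every such $V$ exceeds $0.46$.

*Proof.* Put $\ell=2\pi\log R$, $e_r=x/r$ and $U=P_VF$. On $1\le r\le R$, the matrix $DF=r^{-2}(I-2e_r\otimes e_r)$ is $r^{-2}$ times a reflection. Hence $\|F\|_2^2=\ell+O(1)$, and $\Omega(a\cdot F)=\ell+O(1)$ for unit vectors $a$.

The Euclidean norm is polyhedral only on subspaces of dimension at most one. By Proposition 10, the density $DU/|DU|$ has rank one, where $|DU|$ is taken in the Frobenius norm. For a rank one matrix $M$ of norm one, the mean of $|Ma|$ over the unit circle is $2/\pi$. Averaging $\Omega(a\cdot U)\le\Omega(a\cdot F)$ therefore gives
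$$|DU|(\mathbb R^2)\le\tfrac\pi2\ell+O(1).$$

The field $Z=\chi(r)(I-2e_r\otimes e_r)$ has operator norm at most one, so its pairing with each such $M$ is at most one. Hence $\langle-\operatorname{div}Z,U\rangle\le|DU|(\mathbb R^2)$. Direct calculation gives $-\operatorname{div}Z=2F+\chi'e_r$, with $\|\chi'e_r\|_2=O(1)$. Thus
$$2\|U\|_2^2=2\langle F,U\rangle\le\tfrac\pi2\ell+O(\sqrt\ell).$$
The claim follows from $\|F-U\|_2^2=\|F\|_2^2-\|U\|_2^2$ and $\sqrt{1-\pi/4}>0.463$. ∎

### 4.3 Gaussian Kernel Measurements

The framework of Diwale and Jones (2018) permits infinite dimensional subspaces, so one might still hope for a proper one. This fails for samples of a blurred image.

Suppose $\varphi(\xi)=\int|\theta\cdot\xi|\,d\omega(\theta)$ for a finite even measure $\omega$ on the unit sphere. This includes every planar norm, and the $\ell_q$ norms with $1\le q\le2$ in all dimensions. Fix $s,h>0$. Let $k_c(x)=\exp(-|x-c|^2/s^2)$, and let $\mathcal C$ consist of the $3n+1$ points $jhe_i$, with $0\le j\le3$ and $1\le i\le n$.

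**Theorem 18 (No proper reduction).** For these norms, $S_\Omega(\{k_c:c\in\mathcal C\})=\mathcal H$.

The proof is in the spirit of equimeasurability arguments for $L^p$ isometries (Rudin, 1976).

*Proof.* Let $V$ be the subspace in question. Take $f\in C_c^\infty$ and put $v=P_Vf$. For $0\ne a\in\mathbb R^{\mathcal C}$, let $u_a=\sum_ca_ck_c\ne0$. Orthomonotonicity gives
$$\Omega(u_a+tv)\le\Omega(u_a+tf)\qquad(t\in\mathbb R),$$
with equality at $t=0$.

For each $\theta$, the function $\theta\cdot\nabla u_a$ is analytic and not identically zero, so it is nonzero almost everywhere. The right side is therefore differentiable at $t=0$. The left side is $\int\varphi(\nabla u_a+t\nabla v)\,dx$, which is differentiable there for the same reason, plus $|t|\int\varphi(D^sv)$, where $D^sv$ is the singular part of $Dv$. It follows that $D^sv=0$ and that the two derivatives agree:
$$\iint\operatorname{sign}(\theta\cdot\nabla u_a)\;\theta\cdot\nabla(f-v)\,dx\,d\omega(\theta)=0.\tag{9}$$

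On the set of full measure where $\theta\cdot x\ne0$, let $\Psi(x,\theta)$ be the unit vector in the direction of $(\theta\cdot\nabla k_c(x))_{c\in\mathcal C}$. This map is injective. Indeed, if $\Psi(x,\theta)=\Psi(x',\theta')$, then for some $\kappa>0$ and every $i$,
$$(jh\theta_i-\theta\cdot x)\,b_i^{\,j}=\kappa\,(jh\theta_i'-\theta'\cdot x')\,(b_i')^j\qquad(j=0,1,2,3),$$
where $b_i=e^{2hx_i/s^2}$ and $b_i'=e^{2hx_i'/s^2}$. If $b_i\ne b_i'$, the four sequences $b_i^{\,j}$, $jb_i^{\,j}$, $(b_i')^j$, $j(b_i')^j$ are independent, which would force $\theta\cdot x=0$. So $x=x'$, and then $\theta=\theta'$.

Let $\tau$ be the image under $\Psi$ of the finite signed measure $\theta\cdot\nabla(f-v)\,dx\,d\omega$. It is odd, and (9) says that $\int\operatorname{sign}(a\cdot y)\,d\tau(y)=0$ for all $a\ne0$. This hemispherical transform has a nonzero multiplier on spherical harmonics of every odd degree (Groemer, 1996, Section 3.4), so $\tau=0$.

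Since $\Psi$ is continuous and injective, $\theta\cdot\nabla(f-v)=0$ for almost every $(x,\theta)$. Integrating its absolute value gives $\Omega(f-v)=0$, so $f=v\in V$. Thus $V$ contains $C_c^\infty$ and equals $\mathcal H$. ∎

## 5 Conclusion

We determined when the orthomonotone representer theorem reduces total variation regularization to finite dimensions for a dense set of measurements. This happens for the $\ell_1$ anisotropy and its linear images, and for no other norm. An explicit lower bound was given for the isotropic planar model, and Gaussian measurements were shown to admit no proper orthomonotone subspace. The results concern the whole space with the $L^2$ inner product. Bounded domains and other inner products are not treated here.

## Appendix A. Standard Lemmas

**Proof of Lemma 2.** This is the complete accretivity argument of Bénilan and Crandall (1991). Put $u=J_\lambda f$ and $u'=J_\lambda f'$, with subgradients $g=(f-u)/\lambda$ and $g'=(f'-u')/\lambda$. Let $\Theta\in C^2(\mathbb R)$ satisfy $\Theta(0)=\Theta'(0)=0$ and $0\le\Theta''\le1$, and put $w=\Theta'(u-u')$. Then
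$$\Omega(u-w)+\Omega(u'+w)\le\Omega(u)+\Omega(u').$$
For smooth functions this follows pointwise from convexity of $\varphi$. The general case follows by mollification and lower semicontinuity.

The subgradient inequalities now give $\langle g-g',w\rangle\ge0$. By convexity of $\Theta$,
$$\int\Theta(f-f')\ge\int\Theta(u-u')+\lambda\langle g-g',w\rangle\ge\int\Theta(u-u').$$
For $2\le q<\infty$, the function $|t|^q$ is an increasing limit of multiples of such $\Theta$. The case $q=\infty$ follows by letting $q\to\infty$. ∎

**Proof of Lemma 3.** This is the usual density argument (see Maggi, 2012). A tight set minimizes $\operatorname{Per}(E)-\int_Eg$. Put $B_s=B(x,s)$ and $m(s)=|F\cap B_s|$. Compare the tight set with the set obtained by removing $B_s$, or by adding $B_s$ if $F$ is its complement. For almost every $s<r$,
$$\int_{B_s}\varphi(D1_F)\le Cm'(s)+c_0\,m(s)^{1-1/n},$$
where $C=\max_{|\xi|=1}\varphi(\xi)$. By (1),
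$$C_S^{-1}m(s)^{1-1/n}\le\operatorname{Per}(F\cap B_s)\le2Cm'(s)+c_0\,m(s)^{1-1/n}.$$
If $c_0\le1/(2C_S)$ and $m(r/2)>0$, then $(m^{1/n})'\ge1/(4nCC_S)$ almost everywhere on $(r/2,r)$. Hence $m(r)\ge(8nCC_S)^{-n}r^n$. Taking also $c_0<(8nCC_S)^{-n}$ proves the lemma. ∎
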